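\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\halt}{\textsf{stop}}
\newcommand{\outd}{\operatorname{out}}
\newcommand{\ind}{\operatorname{in}}

\title{A Short Proof of the Sampling Guarantee for Opinion-Based Quantities of the Friedkin--Johnsen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Sun, Sun, Zhou and Zhang on estimating opinion-based quantities in the Friedkin--Johnsen (FJ) model. The theorem says that $p$ random nodes and $l$ partial rooted forests, with $p,l=O(\epsilon^{-2}\log\frac1\delta)$, determine five such quantities to within $n\epsilon$ with probability $1-\delta$. One count of arrivals and departures replaces Wilson's theorem and the matrix-forest theorem, and the only result we quote is Hoeffding's inequality. We prove the accuracy guarantee at full strength. The accompanying time bound $O(rpl)$, where $rp$ is the expected size of a forest, is false as stated. We show that it becomes true, and tight on every graph, when all visited nodes are counted. In particular, the claimed linear bound in the average degree holds.
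\end{abstract}

\section{Introduction}

In the Friedkin--Johnsen (FJ) model~\cite{FJ}, each member of a social network repeatedly averages a fixed internal opinion with the opinions that its neighbors express. The equilibrium is summarized by quantities such as polarization and disagreement. On a large network, one wants to estimate them without reading the whole graph.

Sun, Sun, Zhou and Zhang~\cite{SSZZ} do this with the algorithm PF-QE. It grows $l$ random forests from $p$ random nodes and assigns to each of these nodes the average internal opinion of its roots. Their main theorem~\cite[Theorem~5.2]{SSZZ} states that $p,l=O(\epsilon^{-2}\log\frac1\delta)$ give absolute error $n\epsilon$ with probability $1-\delta$, in time $O(rpl)$. Here $rp$ is the expected number of nodes in a forest. Their proof completes each forest to a spanning forest. It then uses Wilson's theorem~\cite{Wi}, the matrix-forest theorem~\cite{CS}, Marchal's running-time formula~\cite{Ma} and a bound on the diagonal of the forest matrix~\cite{SZ}.

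We prove the theorem without any of these tools. Our contributions are the following.
\begin{itemize}
\item We compare the forest sampler with a single random walk through one inequality, \eqref{eq:count}: a walk must enter a node before it can leave it. This yields both unbiasedness and the running time. We never complete the forest, reorder the walks or compute the distribution of the forest.
\item We prove the accuracy guarantee for all five quantities simultaneously. The proof in~\cite{SSZZ} controls one node at a time, and a union bound over the nodes would turn $\log\frac1\delta$ into $\log\frac p\delta$. One use of convexity avoids this loss.
\item We correct the time bound. On complete graphs $O(rpl)$ fails by a factor $\Omega(\sqrt n/p)$, so this clause cannot be proved as printed. On every graph the expected time is $\Theta(\rho pl)$, where $\rho p$ is the expected number of nodes \emph{visited} in building a forest. The ratio $\rho$ is at most one plus the average degree.
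\end{itemize}

\section{Related Work}

Xu, Bao and Zhang~\cite{XBZ} computed opinion-based quantities with Laplacian solvers. Neumann, Dong and Peng~\cite{NDP} gave sublinear algorithms that sample nodes, estimate their opinions and take a union bound. Like them and~\cite{SSZZ}, we separate the error of node sampling from the error of opinion estimation. Feng, Li and Peng~\cite{FLP} estimate single opinions from the first-step recurrence of an absorbing walk. Our Lemma~\ref{le:walk} reproves that standard fact together with~\cite[Lemma~4.1]{SSZZ}.

For spanning forests, the law of the root of a node is known~\cite{AG}, and Pilavc\i{} et al.~\cite{PABT} used it to obtain the unbiased estimator considered here. The shortest derivation we know starts Wilson's algorithm at the node in question; see~\cite{Mo} for a recent account. Its difficulty lies in the theorem that the order of the walks does not matter. That theorem is proved by comparing orders of cycle popping~\cite{Wi}, by telescoping Green functions into a determinant (as in~\cite{Mo}), or by a bijection related to the BEST theorem~\cite{HLT}. Our argument does not need it.

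The stacks of random instructions used below are due to Diaconis and Fulton~\cite{DF} and Wilson~\cite{Wi}. Inequality~\eqref{eq:count} is the classical argument that a trail in a balanced digraph can get stuck only at its start. It is also a one-walker form of the least action principle~\cite[Lemma~2]{FL}. The conclusions of Lemma~\ref{le:count} can be derived from cycle popping, and related results on removing cycles appear in~\cite[Section~5]{HLMPPW} and~\cite[Corollary~5]{FL}. Our observation is that this count alone is enough to analyze the sampler.

\section{Preliminaries}

\subsection{Graph and Laplacian Matrix}

Throughout, $\calG=(V,E)$ is a simple undirected graph on $n$ nodes. Node $i$ has neighbor set $N_i$ and degree $d_i$, and $\bar d=\frac1n\sum_i d_i$. The Laplacian $\bm L$ acts by $(\bm L\bm x)_i=\sum_{j\in N_i}(x_i-x_j)$. Since $\bm x^\top\bm L\bm x=\sum_{(i,j)\in E}(x_i-x_j)^2\ge0$, the matrix $\bm I+\bm L$ is invertible. We charge unit time for one step of a random walk, for reading an opinion, and for an arithmetic or dictionary operation.

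\subsection{Friedkin--Johnsen Model}

Given internal opinions $\bm s\in[0,1]^V$, the equilibrium expressed opinions are $\bm z=(\bm I+\bm L)^{-1}\bm s$. Thus $\bm z$ is the unique solution of
\begin{equation}\label{eq:fj}
(1+d_i)z_i=s_i+\sum_{j\in N_i}z_j\qquad(i\in V).
\end{equation}

\section{Partial Rooted Forest Samplings from Stacks of Cards}

\subsection{Absorbing Random Walk}

Place an infinite stack of cards at every node. All cards are independent, and each card at $u$ is uniform on $N_u\cup\{\halt\}$. A walk at $u$ reads the next card there. It moves to the node named on the card, or is absorbed at $u$ if the card says \halt.

Let $W_i$ be the walk that starts at $i$ and reads every stack from the top. It never reads a card twice, so it is a Markov chain, namely the absorbing random walk of~\cite{SSZZ}. Let $a(i)$ be the node at which it is absorbed, and let $h_i$ be the expected number of cards it reads. Each card says \halt{} with probability at least $1/n$, so $h_i\le n$.

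\begin{lemma}\label{le:walk}
We have $\E\,s_{a(i)}=z_i$ for every node $i$, and $\frac1n\sum_i h_i=1+\bar d$. In particular, $z_i\in[0,1]$.
\end{lemma}

\begin{proof}
Condition on the first card. This shows that the numbers $\E\,s_{a(i)}$ solve~\eqref{eq:fj}. It also gives $(1+d_i)h_i=1+d_i+\sum_{j\in N_i}h_j$. Sum over $i$ and cancel $\sum_i d_ih_i$.
\end{proof}

\subsection{Partial Rooted Forest Sampling}

Given an ordered set $S=\{v_1,\dots,v_p\}\subseteq V$, the sampler PFS of~\cite{SSZZ} builds a rooted forest $\phi$ with node set $V_\phi$, initially empty. For $j=1,\dots,p$ it does the following.
\begin{enumerate}
\item[(i)] \textbf{Walk.} Run an absorbing walk from $v_j$ until it is absorbed or stands at a node of $V_\phi$.
\item[(ii)] \textbf{Erase.} During this walk, erase each loop as soon as it closes.
\item[(iii)] \textbf{Attach.} Add the remaining path to $\phi$. If the walk was absorbed, its last node becomes a root.
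\end{enumerate}
For $i\in V_\phi$, let $r_\phi(i)$ be the root of the tree containing $i$.

We run PFS on the same stacks as the walks $W_i$. Each of its $p$ walks resumes every stack where the earlier ones left off, so PFS never reads a card twice and has the correct distribution. Let $B$ be the set of cards whose steps are erased. Two facts follow from the description.
\begin{enumerate}
\item[(F1)] The set $B$ is a disjoint union of directed cycles of cards. In particular, it contains no \halt.
\item[(F2)] All cards read at $u$ lie in $B$, except for the last one when $u\in V_\phi$. This \emph{retained} card names the parent of $u$, or says \halt{} if $u$ is a root.
\end{enumerate}
For (F2), note that PFS reads a new card at $u$ only after the previous one has been erased.

The next lemma is the core of the proof. It is deterministic, and applies whenever PFS and the walks $W_i$ terminate, which they do almost surely.

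\begin{lemma}\label{le:count}
\textup{(a)} For every $i\in V_\phi$, we have $r_\phi(i)=a(i)$.

\textup{(b)} For every $i\in V$, the number of cards that PFS reads at $i$ is at most the number of visits of $W_i$ to $i$.
\end{lemma}

\begin{proof}
Let $M$ be a finite set of cards that meets every stack in an initial segment. Let $\outd_M(u)$ count its cards lying at $u$, and let $\ind_M(u)$ count its cards naming $u$. Suppose that $W_i$ reads a card outside $M$, and first does so at $u$. This happens on visit number $\outd_M(u)+1$ to $u$. Apart from the start of the walk, each of these visits was caused by a different card of $M$ naming $u$. Hence
\begin{equation}\label{eq:count}
\outd_M(u)+1\le\ind_M(u)+\mathbb I_{\{u=i\}}.
\end{equation}

(a) Let $M$ consist of $B$ and the retained cards of the nodes on the forest path from $i$ to $r_\phi(i)$, both ends included. By (F2), $M$ meets every stack in an initial segment. Cycles contribute equally to $\outd_M$ and $\ind_M$, so $\outd_M(u)=\ind_M(u)+\mathbb I_{\{u=i\}}$ for all $u$. Thus \eqref{eq:count} holds at no node, and $W_i$ reads only cards of $M$. The only \halt{} in $M$ lies at $r_\phi(i)$.

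(b) Take $M=B$. It contains no \halt, so $W_i$ reads a card outside it. Since $\outd_B=\ind_B$, inequality~\eqref{eq:count} forces $u=i$. So $W_i$ visits $i$ at least $\outd_B(i)+1$ times. By (F2), PFS reads at most this many cards at $i$.
\end{proof}

We turn to the running time. Let $T$ be the number of cards that PFS reads, and let $U$ be the set of nodes that it visits. A card is read on the first visit to any node, and $S\subseteq V_\phi\subseteq U$, so
\begin{equation}\label{eq:sizes}
p\le|V_\phi|\le|U|\le T.
\end{equation}
One forest takes time $\Theta(T)$. Indeed, each card is drawn only when it is read, it is erased or retained once, and each new forest node copies its root from its parent. Put
\[
r=\E|V_\phi|/p,\qquad \rho=\E|U|/p,
\]
where the expectations include the choice of $S$ if $S$ is random.

\begin{theorem}\label{th:time}
For every $S$, we have $\rho p\le\E T\le3\rho p$ and $\E T\le\sum_{i\in S}h_i$. Hence sampling $l$ forests takes expected time $\Theta(\rho pl)$. If $S$ is a uniformly random $p$-subset of $V$, then $1\le r\le\rho\le1+\bar d$.
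\end{theorem}

\begin{proof}
Given the earlier walks, the walk from $v_j$ is an absorbing walk that may be cut short. So $\E T\le\sum_{i\in S}h_i$. For uniform $S$, this sum has mean $p(1+\bar d)$ by Lemma~\ref{le:walk}. In view of~\eqref{eq:sizes}, it remains to show $\E T\le3\E|U|$.

Fix a node $i$. On the event $i\in U$, condition on the run of PFS up to the moment it first stands at $i$. At most one of the cards exposed so far names $i$. Now follow $W_i$. Whenever it reads an unexposed card, that card is no more likely to name $i$ than to say \halt. The walk reads only one \halt, so summing over its steps shows that it reads, in expectation, at most one unexposed card naming $i$. Counting also its start and the exposed card, $W_i$ visits $i$ at most three times in conditional expectation. By Lemma~\ref{le:count}(b), the expected number of cards that PFS reads at $i$ is at most $3\Prob(i\in U)$. Sum over $i$.
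\end{proof}

Theorems~4.2 and~5.2 of~\cite{SSZZ} state the time bound with $r$ in place of $\rho$. The argument there charges only the nodes of $\phi$, but time is also spent at nodes that lie only on erased loops. The following example, proved in Appendix~\ref{app:example}, shows that the change is necessary. It is not used elsewhere.

\begin{proposition}\label{pr:example}
On the complete graph $K_n$, every nonempty $S$ has $\E T\ge n$ and $r\le\sqrt{2n}$. Hence, for fixed $p$ and $n\to\infty$, the expected time to sample $l$ forests is not $O(rpl)$.
\end{proposition}

The bound $r\le\bar d$ of~\cite{SSZZ} must likewise be read as $r\le1+\bar d$, since an edgeless graph has $r=1$.

\section{Sampling Guarantee for Opinion-Based Quantities in FJ Model}

\subsection{Definitions of Opinion-Based Quantities}

Let $\mu=\frac1n\sum_i z_i$. Disagreement, polarization, internal conflict, controversy and disagreement-controversy are, in this order,
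\begin{gather*}
D=\sum_{(i,j)\in E}(z_i-z_j)^2,\qquad P=\sum_i(z_i-\mu)^2,\qquad I=\sum_i(z_i-s_i)^2,\\
C=\sum_i z_i^2,\qquad \mathit{DC}=\sum_i s_iz_i.
\end{gather*}
From $\bm s^\top\bm z=\bm z^\top(\bm I+\bm L)\bm z$, and by expanding the square in $P$, we get
\begin{equation}\label{eq:identities}
D=\mathit{DC}-C,\qquad P=C-n\mu^2.
\end{equation}

\subsection{Estimating Opinion-Based Quantities}

Algorithm PF-QE runs PFS on $S$ independently $l$ times, obtaining $\phi_1,\dots,\phi_l$. It sets
\[
\widehat z_i=\frac1l\sum_{k=1}^l s_{r_{\phi_k}(i)}\quad(i\in S),\qquad
\widehat\mu=\frac1p\sum_{i\in S}\widehat z_i,
\]
and returns
\begin{gather*}
\widehat C=\frac np\sum_{i\in S}\widehat z_i^{\,2},\qquad
\widehat{\mathit{DC}}=\frac np\sum_{i\in S}s_i\widehat z_i,\qquad
\widehat I=\frac np\sum_{i\in S}(\widehat z_i-s_i)^2,\\
\widehat D=\widehat{\mathit{DC}}-\widehat C,\qquad
\widehat P=\frac np\sum_{i\in S}(\widehat z_i-\widehat\mu)^2=\widehat C-n\widehat\mu^2.
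\end{gather*}
Lemmas~\ref{le:walk} and~\ref{le:count}(a) give $\E\,s_{r_\phi(i)}=\E\,s_{a(i)}=z_i$ for fixed $S$, which proves the following.

\begin{lemma}\label{le:unbiased}
Given the ordered set $S$, each $\widehat z_i$ is an average of $l$ independent $[0,1]$-valued variables with mean $z_i$.
\end{lemma}

We can now state the main theorem. Its remaining step, a concentration estimate, is in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let $\epsilon,\delta\in(0,1)$ and $q=\lceil41\epsilon^{-2}\ln(10/\delta)\rceil$. Let $l\ge q$, and let $S$ be a uniformly random $p$-subset of $V$ with $p\ge\min\{q,n\}$. With probability at least $1-\delta$, PF-QE estimates all of $D$, $P$, $I$, $C$ and $\mathit{DC}$ with absolute error at most $n\epsilon$. Its expected running time is $\Theta(\rho pl)$, which is $O((1+\bar d)pl)$.
\end{theorem}

\section{Conclusions}

When PFS and a single absorbing walk from $i$ use the same cards, the walk ends at the root of $i$. Counting arrivals and departures proves this, and the same count bounds the work of the sampler. Together with Hoeffding's inequality, this gives the full accuracy guarantee of~\cite{SSZZ} and the exact order of the expected running time.

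Lemma~\ref{le:count} holds for any distribution of the cards. The constant $3$ in Theorem~\ref{th:time}, however, uses the fact that no neighbor is more likely than \halt, so our proof of that bound does not cover graphs with large edge weights.

\appendix
\section{Appendix}

\subsection{Hoeffding's Inequality}

\begin{lemma}[{\cite[Theorem~2 with its proof, and Theorem~4]{Ho}}]\label{le:hoeffding}
Let $X$ be the average of $k$ random numbers in $[0,1]$ that are either independent or drawn uniformly without replacement from a fixed finite list. For all real $\lambda$ and all $t>0$,
\[
\E\,e^{\lambda(X-\E X)}\le e^{\lambda^2/(8k)},\qquad
\Prob(|X-\E X|\ge t)\le2e^{-2kt^2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Put $t=\epsilon/9$, and let $\eta=\frac1p\sum_{i\in S}|\widehat z_i-z_i|$ be the average error on $S$. Condition on $S$. By convexity, the bound $e^{|x|}\le e^x+e^{-x}$, and Lemmas~\ref{le:unbiased} and~\ref{le:hoeffding}, every $\lambda>0$ satisfies
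\[
\E\,e^{\lambda\eta}\le\frac1p\sum_{i\in S}\E\,e^{\lambda|\widehat z_i-z_i|}\le2e^{\lambda^2/(8l)}.
\]
No independence between nodes is needed. Markov's inequality with $\lambda=4lt$ gives $\Prob(\eta\ge t)\le2e^{-2lt^2}\le2e^{-2qt^2}$.

Let $g(x,s)$ be one of the four functions $x$, $x^2$, $sx$ and $(x-s)^2$. On $[0,1]^2$, each takes values in $[0,1]$ and is $2$-Lipschitz in $x$. Therefore
\[
\Bigl|\frac1p\sum_{i\in S}g(\widehat z_i,s_i)-\frac1n\sum_{i\in V}g(z_i,s_i)\Bigr|
\le2\eta+\Bigl|\frac1p\sum_{i\in S}g(z_i,s_i)-\frac1n\sum_{i\in V}g(z_i,s_i)\Bigr|.
\]
The last term vanishes if $p=n$. Otherwise $p\ge q$, and by Lemma~\ref{le:hoeffding} it exceeds $t$ with probability at most $2e^{-2qt^2}$.

So, outside an event of probability at most $10e^{-2qt^2}\le\delta$, the four estimates $\widehat\mu$, $\widehat C/n$, $\widehat{\mathit{DC}}/n$ and $\widehat I/n$ all have error at most $3t$. By~\eqref{eq:identities}, and since $\mu,\widehat\mu\in[0,1]$, we then have
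\[
|\widehat D-D|\le6tn,\qquad
|\widehat P-P|\le|\widehat C-C|+2n|\widehat\mu-\mu|\le9tn=n\epsilon.
\]
Once the forests are sampled, computing the estimates takes time $O(pl)$. The running time therefore follows from Theorem~\ref{th:time}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:example}}\label{app:example}

The scale $\sqrt n$ for loop-erased walks on $K_n$ is well known; see~\cite{LJ} for forests grown from marked nodes. We give a direct argument.

\begin{proof}
On $K_n$ each card has $n$ equally likely values. The first walk ends only at a \halt, so $\E T\ge n$.

Consider any one walk of PFS that starts outside the current forest, and condition on the earlier walks. If the forest has $f$ nodes, each card ends the walk with probability $\kappa=(f+1)/n$. So the number $\tau$ of cards it reads has mean $1/\kappa$. Let $x_k$ be the number of nodes on its loop-erased path just before its $k$-th card. The walk adds $x_\tau$ nodes to the forest, and
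\[
\E\,x_\tau^2=\kappa\,\E\sum_{k\le\tau}x_k^2.
\]

For each $j=2,\dots,x_k$, the $k$-th card closes a loop of $j$ cards with probability $1/n$. With probability $\kappa\ge1/n$ it ends the walk, and then $x_k\ge1$ cards are retained. Given the past, the expected number of cards erased or retained at this step is thus at least $(1+2+\dots+x_k)/n\ge x_k^2/(2n)$. Each card read is erased or retained exactly once, so
\[
\frac1\kappa=\E\,\tau\ge\frac1{2n}\,\E\sum_{k\le\tau}x_k^2=\frac{\E\,x_\tau^2}{2n\kappa}.
\]
Hence $\E\,x_\tau\le\sqrt{2n}$. A walk that starts inside the forest adds no node, so summing over the $p$ walks gives $r\le\sqrt{2n}$. Thus $\E T/(rp)\ge\sqrt{n/2}/p$, which is unbounded for fixed $p$.
\end{proof}

\end{document}
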